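\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ga}{\gamma}
\newcommand{\lam}{\lambda}
\newcommand{\Lam}{\Lambda}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\kmin}{k_{\min}}
\newcommand{\kmax}{k_{\max}}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\title{Occluders that hide the curves\\ minimizing length and curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A curve passing behind an occluder can be reconstructed by minimizing $\int\sqrt{1+K^2}\,ds$ with fixed endpoints and oriented directions. We ask for which occluders the minimizer, whenever it exists, stays behind the occluder. Our occluders are bounded connected open sets with $C^4$ boundary.

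In the plane the answer is complete. The property holds if and only if the boundary has positive curvature $K$ and $(1+K^2)^{-1/2}$, as a function of the tangent direction, is the support function of a convex body.

In dimension $d\geq3$ the principal curvatures of the boundary must satisfy $0<\kmax\leq\frac43\kmin$ at every point. The constant is sharp: if $\kmax<\frac43\kmin$ everywhere, all sufficiently large dilations of the occluder have the property. An ellipsoid in dimension $d\geq3$, of any size, has it if and only if its longest axis is at most $2/\sqrt3$ times its shortest one.
\end{abstract}

\section{Problem statement and main results}
\label{s:intro}

Suppose that a curve in $\R^d$, $d\geq2$, disappears into a region $\Om$ at one point of $\partial\Om$ and reappears at another. A standard way to recover the missing arc is to minimize
\begin{equation}
J[\ga]=\int_0^\ell\sqrt{1+K_\ga^2(s)}\,ds,
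\end{equation}
where $s$ is arclength, $K_\ga$ is the curvature and the length $\ell$ is free. By a \textbf{minimizer} we mean a regular $C^2$ curve that minimizes $J$ among the regular $C^2$ curves with the same endpoints and the same unit tangent vectors at the endpoints.

The region $\Om$ plays no role in this minimization. Yet the result is consistent with the observation only if it lies in $\Om$: an arc that leaves $\Om$ is drawn in a place where it would have been seen, and was not. We look for the regions for which this never happens. Throughout, an \textbf{occluder} is a bounded connected open set with $C^4$ boundary.

\begin{defi}
An occluder $\Om$ is \textbf{hiding} if $\ga((0,\ell))\subset\Om$ for every minimizer $\ga:[0,\ell]\to\R^d$ with endpoints on $\partial\Om$ such that $\ga'(0)$ points strictly into $\Om$ and $\ga'(\ell)$ points strictly out of $\Om$.
\end{defi}

If the cost were the length, every convex occluder would be hiding. The extremals of $J$ solve an equation of order four, and convexity is not enough.

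The cost $J$ comes from the model of the visual cortex of Petitot \cite{P} and Citti and Sarti \cite{CS}. Boscain, Charlot and Rossi \cite{BCR} showed that some boundary conditions admit no minimizer, since minimizing sequences can develop angles at the endpoints. The planar boundary conditions that admit one were described in \cite{BDRS,DBRS}, using Sachkov's synthesis \cite{Sa}. The extremals in $\R^3$ were computed in \cite{DGDM}. The results closest to our question are in \cite{DBRS,DGDM}: an extremal is monotone along a fixed axis, and it stays in the half-space determined by its initial direction (in $\R^3$ the latter is proved there in most cases).

For other costs, confinement to a domain has been studied as a constraint, see \cite{DMR,DMN} for the total squared curvature. Filling a given region with a whole family of curves is the subject of \cite{MM,HP}. We know of no work that asks for which domains the minimizers of $J$ satisfy the constraint automatically.

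Our first result settles the planar case. We denote by $K$ the curvature of $\partial\Om$ with respect to the inner normal.

\begin{prop}
\label{p:plane}
For an occluder $\Om\subset\R^2$ the following are equivalent.
\begin{itemize}
\item[(i)] $\Om$ is hiding.
\item[(ii)] Along $\partial\Om$, parametrized by arclength,
\[
\frac{d^2}{ds^2}\,\frac{K}{\sqrt{1+K^2}}\leq\frac{K}{\sqrt{1+K^2}}.
\]
\item[(iii)] $\Om$ is convex, $K>0$, and $W=(1+K^2)^{-1/2}$, as a function of the angle $\theta$ of the counterclockwise tangent, is a support function, i.e.\ $W_{\theta\theta}+W\geq0$.
\end{itemize}
\end{prop}

Thus a property that involves all minimizers, of any length, reduces to a local condition on the boundary. Discs are hiding, while no occluder with a straight side is. The hiding occluders can be listed as follows.

\begin{cor}
\label{c:list}
Associate with $\Om$ the convex body whose support function is $W$. Up to translations on both sides, this is a bijection between the hiding occluders of $\R^2$ and the planar convex bodies with nonempty interior, $C^2$ support function and circumradius less than $1$.
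\end{cor}

By (ii), every planar occluder with $K>0$ becomes hiding after a large dilation $R\Om$. Indeed, the right-hand side is then of order $R^{-1}$ and the left-hand side is $O(R^{-3})$. In higher dimension there is an obstruction that no dilation removes. Let $\kmin$ and $\kmax$ be the smallest and largest principal curvatures at a point of $\partial\Om$, with respect to the inner normal.

\begin{prop}
\label{p:pinch}
Let $\Om\subset\R^d$ be an occluder, $d\geq3$.
\begin{itemize}
\item[(a)] If $\Om$ is hiding, then it is convex and $0<\kmax\leq\frac43\kmin$ at every point of $\partial\Om$.
\item[(b)] If $\kmax<\frac43\kmin$ at every point of $\partial\Om$, then $R\Om$ is hiding for all sufficiently large $R$.
\end{itemize}
\end{prop}

For ellipsoids no dilation is needed, and the limit case is included.

\begin{prop}
\label{p:ell}
An ellipsoid in $\R^d$, $d\geq2$, with semiaxes $a_1\geq\dots\geq a_d$ is hiding if $a_1/a_d\leq2/\sqrt3$. For $d\geq3$ this condition is also necessary.
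\end{prop}

\begin{rem}
For a planar ellipse, condition (ii) at the ends of the minor axis reads $3a_1^2\leq4a_2^2+a_1^4$. So in the plane $2/\sqrt3$ is the largest ratio that works for all sizes. There is a loose analogy with the clamped plate, whose Green function is positive on balls but not on eccentric ellipses, see \cite{GGS}.
\end{rem}

\begin{rem}
For the weighted cost $J_\beta=\int\sqrt{1+\beta^2K_\ga^2}\,ds$, $\beta>0$, one has $J_\beta[\beta\ga]=\beta J[\ga]$. Hence $\Om$ is hiding for $J_\beta$ if and only if $\Om/\beta$ is hiding for $J$. Large dilations correspond to a small weight on the curvature.
\end{rem}

\begin{rem}
We claim nothing about the limit curves with angles that appear when no minimizer exists. For $d\geq3$ we do not characterize the hiding occluders of a given size, except among ellipsoids.
\end{rem}

Our sufficient conditions give slightly more than stated. We say that a curve \textbf{crosses $\Om$ twice} if there are $s_0<s_1<s_2<s_3<s_4$ with
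\begin{equation}
\label{e:twice}
\ga(s_1),\ga(s_3)\in\Om,\qquad\ga(s_0),\ga(s_2),\ga(s_4)\notin\Om.
\end{equation}
If $\Om$ is not hiding, some minimizer crosses it twice. Each time we prove that an occluder is hiding, we do so by excluding \eqref{e:twice}.

Section \ref{s:ext} is devoted to the extremals of $J$ and to the way they meet a hypersurface. In Section \ref{s:sol} we prove first the planar results and then Propositions \ref{p:pinch} and \ref{p:ell}.

\section{Study of extremals}
\label{s:ext}

\subsection{Computation of extremals}

A prime denotes the derivative with respect to arclength. For a curve $\ga$ we set
\[
n=\ga',\qquad w=(1+|n'|^2)^{-1/2},\qquad p=w\,n'.
\]
We also use the cost $t$ as a parameter, $dt=ds/w$, and denote $d/dt$ by a dot. Then
\[
\dot\ga=w\,n,\qquad\dot n=p,\qquad w^2+|p|^2=1,\qquad w>0.
\]
We call $\ga$ an \textbf{extremal} if there is a constant vector $\lam\in\R^d$ such that
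\begin{equation}
\label{e:ext}
w=\lam\cdot n,\qquad\ddot n=-w\lam-(1-2w^2)\,n.
\end{equation}
Extremals are smooth, and they satisfy
\begin{equation}
\label{e:w}
\ddot w=-(|\lam|^2+1-2w^2)\,w.
\end{equation}

The next lemma is only a tool. For $d=2$ it is contained in \cite{BDRS}, and the equations for $d=3$ are in \cite{DGDM}. We include a proof, which ends with Jacobi's classical use of a positive solution.

\begin{lemma}
\label{l:min}
A curve is a minimizer if and only if it is an extremal.
\end{lemma}

\begin{proof}
Let $\ga$ be a minimizer and $\phi\in C_c^\infty((0,\ell),\R^d)$. For the curves $\ga+\eps\phi$, the first variations of the speed and of the unit tangent are $n\cdot\phi'$ and $\delta n=\phi'-(n\cdot\phi')n$. Hence
\[
0=\int_0^\ell\big(w\,n\cdot\phi'+p\cdot(\delta n)'\big)\,ds
=\int_0^\ell\Big(\big(2w-\tfrac1w\big)\,n\cdot\phi'+p\cdot\phi''\Big)\,ds.
\]
Thus $p$ is $C^1$ and $(2w-1/w)n-p'$ is a constant vector $\lam$. Since $n\cdot p'=-|p|^2/w$, we get $\lam\cdot n=w$. Multiplying the expression for $p'$ by $w$ gives the second equation in \eqref{e:ext}.

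Conversely, let $\ga$ be an extremal defined for $t\in[0,T]$, so that $J[\ga]=T$. Parametrize a competitor on $[0,T]$ so that $\dot{\tilde\ga}=v\tilde n$, with $|\tilde n|=1$ and $v^2+|\dot{\tilde n}|^2$ constant. We have $v^2\geq2\lam\cdot\dot{\tilde\ga}-(\lam\cdot\tilde n)^2$, with equality for $\ga$ itself. The two curves have the same endpoints, so
\[
\frac{J[\tilde\ga]^2}{T}-T\geq\int_0^T\Big(|\dot{\tilde n}|^2-(\lam\cdot\tilde n)^2-|\dot n|^2+(\lam\cdot n)^2\Big)dt.
\]
The difference $\xi=\tilde n-n$ vanishes at $0$ and $T$, and $2n\cdot\xi=-|\xi|^2$. By \eqref{e:ext} and \eqref{e:w}, the right-hand side equals
\begin{align*}
\int_0^T\Big(|\dot\xi|^2-(\lam\cdot\xi)^2-(1-2w^2)|\xi|^2\Big)dt
&\geq\int_0^T\Big(|\dot\xi|^2+\frac{\ddot w}{w}|\xi|^2\Big)dt\\
&=\int_0^Tw^2\Big|\frac{d}{dt}\frac\xi w\Big|^2dt\geq0.\qedhere
\end{align*}
\end{proof}

Along an extremal set $q=wn-\lam$. Then $p$ and $q$ are orthogonal to $n$, and
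\begin{equation}
\label{e:pq}
\dot p=wq-|p|^2n,\qquad q'=p+w'n,\qquad ww'=-p\cdot q,\qquad|\lam|^2=w^2+|q|^2.
\end{equation}
Take a parallel normal frame, i.e.\ an orthonormal frame of $n^\perp$ whose derivatives are multiples of $n$. In this frame \eqref{e:pq} becomes the linear system
\begin{equation}
\label{e:lin}
p'=q,\qquad q'=p,
\end{equation}
as in \cite{DBRS,DGDM}. Conversely, \eqref{e:lin} implies that $wn-q$ is constant and that \eqref{e:ext} holds. So the initial values of $\ga,n,p,q$ are free, subject to $|n|=1$, $|p|<1$ and $p,q\perp n$. In other words, every $3$-jet of a regular curve is realized, up to parametrization, by an extremal that depends smoothly on the jet.

Long extremals are almost straight.

\begin{lemma}
\label{l:long}
An extremal of length $\ell\geq1$ satisfies, for $s\in[0,\ell]$,
\[
|n-\lam|\leq|p|+|q|\leq3\,(e^{-s}+e^{s-\ell}),\qquad|\ga(s)-\ga(0)-s\lam|\leq6.
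\]
\end{lemma}

\begin{proof}
We have $n-\lam=(1-w)n+q$ and $1-w\leq|p|$. By \eqref{e:lin},
\[
p(s)\sinh\ell=p(0)\sinh(\ell-s)+p(\ell)\sinh s
\]
in a parallel frame. Since $|p|<1$, this gives $|p|+|q|\leq(e^{\ell-s}+e^s)/\sinh\ell$. The first claim follows, and the second is obtained by integration.
\end{proof}

\subsection{A necessary condition}

A local defining function of $\Om$ is a $C^4$ function $F$ on an open set $U$ such that $\Om\cap U=\{F<0\}$ and $\nabla F\neq0$ on $\partial\Om\cap U$.

\begin{lemma}
\label{l:nec}
Let $\Om$ be hiding, $F$ a local defining function and $\ga$ an extremal. If $f=F\circ\ga$ vanishes at $0$ together with its first three derivatives, and $\ga(0)\in\partial\Om$, then $f''''(0)\leq0$.
\end{lemma}

\begin{proof}
The statement depends neither on $F$ nor on the parameter. Choose orthonormal coordinates with $\ga(0)=0$ and $n(0)=e_1$, in which we can take $F=\varphi(x_1,\dots,x_{d-1})-x_d$. Parametrize curves by $x_1$. Assume that $f=\mu x_1^4+o(x_1^4)$ with $\mu>0$.

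Subtract $\mu(4\eps^4-5\eps^2x_1^2)$ from the last component of $\ga$, and let $\ga_\eps$ be the extremal with the resulting $3$-jet at $x_1=0$. Then $f_\eps=F\circ\ga_\eps$ has the $3$-jet $\mu(4\eps^4-5\eps^2x_1^2)$, and $f_\eps\to f$ in $C^4$ near $0$ as $\eps\to0$. By Taylor's formula,
\[
\eps^{-4}f_\eps(\eps z)\to\mu\,(z^2-1)(z^2-4)\qquad\text{in }C^1([-3,3]).
\]
For small $\eps>0$, the curve $\ga_\eps$ thus enters $\Om$ transversally near $z=-2$, is outside $\Om$ at $z=0$, and leaves $\Om$ transversally near $z=2$. The arc between these two crossings is a minimizer by Lemma \ref{l:min}. Hence $\Om$ is not hiding.
\end{proof}

\subsection{A monotone quantity}

Let $F$ be any $C^4$ function defined near an extremal $\ga$, and let $A=D^2F$. Along $\ga$ define
\begin{gather*}
g=\nabla F\cdot n=(F\circ\ga)',\\
Z=w'A(n,n)+3A(n,p)+w\,D^3F(n,n,n)-\lam\cdot\nabla F.
\end{gather*}
Using \eqref{e:ext} and $\dot w=ww'$, we find
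\begin{equation}
\label{e:g}
\dot g=wA(n,n)+\nabla F\cdot p,\qquad\ddot g+(1-2w^2)\,g=wZ.
\end{equation}
By \eqref{e:w} and \eqref{e:pq}, the $t$-derivative of $w'=\dot w/w$ is $-(|p|^2+|q|^2+w'^2)$. The $t$-derivative of $\lam\cdot\nabla F$ is $w^2A(n,n)-wA(n,q)$. With the expression of $\dot p$ in \eqref{e:pq}, this gives
\begin{equation}
\label{e:Z}
\begin{split}
\dot Z={}&-\big(w^2+4|p|^2+|q|^2+w'^2\big)A(n,n)+3A(p,p)\\
&+2w'A(n,p)+4wA(n,q)\\
&+2ww'D^3F(n,n,n)+6wD^3F(n,n,p)+w^2D^4F(n,n,n,n).
\end{split}
\end{equation}
The coefficients $4$ and $3$ in the first line are the origin of the constant in Proposition \ref{p:pinch}.

\begin{lemma}
\label{l:mono}
Let $0\leq\eta\leq\frac1{15}$. Assume that along $\ga$ the eigenvalues of $D^2F$ lie in $[1,\frac43-\eta]$, and that the multilinear forms $D^3F$ and $D^4F$ have norm at most $\eta$. Then $Z$ is nonincreasing.
\end{lemma}

\begin{proof}
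The form $B=(\frac43-\eta)\mathrm{Id}-A$ has eigenvalues in $[0,\frac13]$. Since $n$ is orthogonal to $p$ and $q$, the Cauchy--Schwarz inequality for $B$ gives
\begin{align*}
2|w'A(n,p)|&=2|w'B(n,p)|\leq2|w'|\sqrt{B(p,p)/3}\leq3B(p,p)+\tfrac19w'^2,\\
4w|A(n,q)|&=4w|B(n,q)|\leq\tfrac23(w^2+|q|^2).
\end{align*}
Moreover $A(n,n)\geq1$ and $3A(p,p)=(4-3\eta)|p|^2-3B(p,p)$. So the sum of the first two lines of \eqref{e:Z} is at most
\[
-3\eta|p|^2-\tfrac13\big(w^2+|q|^2+w'^2\big).
\]
The third line is at most $\eta(2w|w'|+6w|p|+w^2)\leq\eta(5w^2+w'^2+3|p|^2)$. Since $5\eta\leq\frac13$, we get $\dot Z\leq0$.
\end{proof}

The monotonicity of $Z$ limits the oscillations of $F$ along $\ga$. To see this we divide by the positive function $w$, as in the generalized maximum principle \cite{PW}.

\begin{lemma}
\label{l:signs}
Assume that $Z$ is nonincreasing along the extremal $\ga$.
\begin{itemize}
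\item[(a)] $\ga$ does not cross the set $\{F<0\}$ twice.
\item[(b)] If $Z\leq0$ at the initial point, then $g$ does not take the signs $+,-,+$ at three increasing times.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{e:w} and \eqref{e:g}, the function $u=g/w$ satisfies
\[
\frac{d}{dt}(w^2\dot u)=w\ddot g-g\ddot w=w^2\big(Z+|\lam|^2u\big).
\]
Here $\lam\neq0$, because $\lam\cdot n>0$. Hence $Z>0$ at every negative interior local minimum of $u$, which proves (b). Likewise, $Z<0$ at every positive interior local maximum.

If $\ga$ crosses $\{F<0\}$ twice, then $g$ takes the signs $-,+,-,+$ at four increasing times. So $u$ has a positive interior local maximum followed by a negative interior local minimum. This is impossible, since $Z$ is nonincreasing.
\end{proof}

\section{Solution of the problem and hiding occluders}
\label{s:sol}

\subsection{Planar occluders: necessity of the condition}

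We begin the proof of Proposition \ref{p:plane}. In the plane we regard $p$ as the scalar $K/\sqrt{1+K^2}$, with $K$ the signed curvature. By \eqref{e:lin}, the extremals are the curves with $p''=p$.

\medskip\noindent
\emph{(i) implies (ii).} Near a boundary point write $\Om=\{y>\varphi(x)\}$, with $\varphi_x(0)=0$. Let $y=\psi(x)$ be the extremal with the same $3$-jet at $0$ as $\varphi$. Lemma \ref{l:nec} gives $\varphi_{xxxx}(0)\leq\psi_{xxxx}(0)$. For a graph with horizontal tangent at $0$, the value of $p''-p$ at $0$ is $(1+K^2)^{-3/2}y_{xxxx}(0)$ plus a function of the $3$-jet. It vanishes for $\psi$, so it is nonpositive for $\varphi$.

\medskip\noindent
\emph{(ii) implies (iii).} Each component of $\partial\Om$ is a closed curve. At a minimum point of $p$ on it we have $p\geq p''\geq0$. If $p(s_0)=0$, then $p'(s_0)=0$, and for $s>s_0$
\[
p(s)=\int_{s_0}^s\sinh(s-\sigma)\,(p''-p)(\sigma)\,d\sigma\leq0.
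\]
Then $p\equiv0$, which is impossible on a closed curve. Hence $K>0$. The boundary of a hole of $\Om$ would have total curvature $-2\pi$, so $\partial\Om$ is a single convex curve. Finally, $W^2+p^2=1$, $p=KW$ and $d\theta=K\,ds$ give $W_\theta=-p'$. Therefore
\[
K(W_{\theta\theta}+W)=p-p''\geq0.
\]

\subsection{Planar occluders: sufficiency of the condition}

We now assume (iii) and prove that no extremal crosses $\Om$ twice. The idea is to compare the radii of curvature of the extremal and of $\partial\Om$ at points with the same direction, as in Blaschke's rolling theorem \cite{Sch}. This prevents a second exit through the same side of $\Om$. The main difficulty is to exclude an exit through the opposite side.

Set
\[
e(\theta)=(\cos\theta,\sin\theta),\qquad e^\perp(\theta)=(-\sin\theta,\cos\theta),\qquad G(v)=\frac{v}{\sqrt{1-v^2}}.
\]
The function $G$ is increasing and convex on $[0,1)$. The boundary of $\Om$ is a closed curve $c(\theta)$ with $c_\theta=G(W)\,e$.

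\subsubsection{An auxiliary curve}

Consider any arc $C(\theta)$ with $C_\theta=G(v)\,e$, where $v(\theta)\in(-1,1)$ is of class $C^1$. Put $z=\sqrt{1-v^2}$. Both $G(v)-\frac v{1+z}$ divided by $v$, and the derivative of $\frac{v}{1+z}$ with respect to $v$, are equal to $\frac1{z(1+z)}$. Hence
\begin{equation}
\label{e:Q}
\frac{d}{d\theta}\Big(C+\frac{v}{1+z}\,e^\perp\Big)=\frac{v\,e+v_\theta\,e^\perp}{z(1+z)}.
\end{equation}

\begin{lemma}
\label{l:Q}
Under assumption (iii), the curve $Q=c+\frac{W}{1+\sqrt{1-W^2}}\,e^\perp$ lies in $\overline\Om$.
\end{lemma}

\begin{proof}
Fix a unit vector $\nu=e^\perp(\al)$ and let $h=\max_{x\in\overline\Om}\nu\cdot x$. As $\Om$ is convex, it is enough to show that $\nu\cdot Q\leq h$. Where $\nu\cdot e^\perp(\theta)=\cos(\theta-\al)$ is nonpositive, we have $\nu\cdot Q\leq\nu\cdot c\leq h$.

It remains to consider $|\theta-\al|\leq\frac\pi2$. By \eqref{e:Q}, $Q_\theta$ is a positive multiple of $M=We+W_\theta e^\perp$. Since $M_\theta=(W_{\theta\theta}+W)e^\perp$, the function $\nu\cdot M$ is nondecreasing on this interval. So $\nu\cdot Q$ attains its maximum over the interval at an endpoint, where the bound is already known.
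\end{proof}

\subsubsection{No extremal crosses twice}

Assume that an extremal $\ga$ satisfies \eqref{e:twice}. Choose coordinates $(x,y)$ with $\lam=(\Lam,0)$, $\Lam>0$. Since $\lam\cdot n>0$, the extremal is a graph $y=\psi(x)$ run from left to right, with direction $\theta\in(-\frac\pi2,\frac\pi2)$. Where its curvature is not zero, its radius of curvature is $G(w)=G(\Lam\cos\theta)$. Write
\[
\Om=\{x_-<x<x_+,\ \varphi_-(x)<y<\varphi_+(x)\}.
\]
The graph of $\varphi_-$ is $c((-\frac\pi2,\frac\pi2))$. Let $x_i$ be the abscissa of $\ga(s_i)$.

Since $x_1<x_2<x_3$, the point $\ga(s_2)$ is either below or above $\Om$. After a reflection $y\mapsto-y$ we may assume $\psi(x_2)\leq\varphi_-(x_2)$. Then $\psi-\varphi_-$ attains a nonpositive minimum over $[x_1,x_3]$ at an interior point $\bar x$. There the two graphs have the same direction $\bar\theta$, and $\psi_{xx}\geq(\varphi_-)_{xx}>0$. So the point of $\ga$ with abscissa $\bar x$ is $c(\bar\theta)-(0,\delta)$ with $\delta\geq0$, and $D(\bar\theta)\geq0$, where
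\[
D(\theta)=W(\theta)-\Lam\cos\theta,\qquad\theta\in[-\tfrac\pi2,\tfrac\pi2].
\]
Note that $D_{\theta\theta}+D\geq0$. Where $D\geq0$ we set
\[
r(\theta)=G(W(\theta))-G(\Lam\cos\theta)\geq0.
\]
The reflection $x\mapsto-x$, combined with a reversal of $\ga$, preserves this setting and replaces $\theta$ by $-\theta$. We call it the mirror symmetry.

\medskip\noindent
\textbf{Step 1: the exit point.} Suppose that $D\geq0$ on $[\bar\theta,\frac\pi2]$. The curvature of $\ga$ is positive at $\bar x$. As long as it stays positive, $\theta$ increases, so $w\leq\max W<1$ and the curvature is bounded away from zero. Hence it is positive on the whole part of $\ga$ after $\bar x$. This part is an arc of the curve $\Gamma-(0,\delta)$, where
\[
\Gamma(\theta)=c(\bar\theta)+\int_{\bar\theta}^\theta G(\Lam\cos\sigma)\,e(\sigma)\,d\sigma
=c(\theta)-\int_{\bar\theta}^\theta r(\sigma)\,e(\sigma)\,d\sigma.
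\]
For $\theta<\frac\pi2$, the abscissa of $\Gamma(\theta)$ is at most that of $c(\theta)$, which is less than $x_+$. Since $\varphi_-$ is convex, its slope at the abscissa of $\Gamma(\theta)$ is at most $\tan\theta$. Thus $\psi-\varphi_-$ is nondecreasing after $\bar x$, and it is positive from $x_3$ on.

As $\ga(s_4)\notin\Om$, the extremal meets the graph of $\varphi_+$ to the right of $x_3$. Write the meeting point as $c(\al+\pi)$ with $|\al|<\frac\pi2$, so that $\tan\al$ is the slope of $\varphi_+$ there. The outer normal at this point is $\nu=e^\perp(\al)$. Put
\[
h=\nu\cdot c(\al+\pi)=\max_{x\in\overline\Om}\nu\cdot x,
\]
and observe that $\nu\cdot e(\sigma)=\sin(\sigma-\al)$ and that $\nu\cdot c<h$ on $(-\frac\pi2,\frac\pi2)$.

Let $\theta_1$ be the direction of $\ga$ at the meeting point. Then $\nu\cdot\Gamma(\theta_1)=h+\delta\cos\al\geq h$. If $\al\leq\bar\theta$, the second formula for $\Gamma$ would give $\nu\cdot\Gamma(\theta_1)\leq\nu\cdot c(\theta_1)<h$. So $\al>\bar\theta$. The function $\nu\cdot\Gamma$ starts below $h$, decreases on $[\bar\theta,\al]$ and increases strictly on $[\al,\frac\pi2]$. We conclude that
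\begin{equation}
\label{e:exit}
\al>\bar\theta,\qquad\nu\cdot\Gamma(\tfrac\pi2)>h.
\end{equation}

\medskip\noindent
\textbf{Step 2: $D$ takes negative values.} Otherwise Step 1 applies both to $\ga$ and to its mirror image. Then $\varphi_+$ has slope greater than $\tan\bar\theta$ at a point to the right of $x_3$, and slope less than $\tan\bar\theta$ at a point to the left of $x_1$. This contradicts the concavity of $\varphi_+$.

\medskip\noindent
\textbf{Step 3: reduction to a point of equal curvatures.} The inequality $D_{\theta\theta}+D\geq0$ says that $D/\cos\theta$ is a convex function of $\tan\theta$. So $\{D<0\}$ is a nonempty interval, and it does not contain $\bar\theta$. By the mirror symmetry we may assume that it lies to the left of $\bar\theta$. Its right endpoint $\theta_0\in(-\frac\pi2,\bar\theta]$ satisfies
\[
D(\theta_0)=0,\qquad D\geq0\ \text{ on }[\theta_0,\tfrac\pi2].
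\]
In particular \eqref{e:exit} holds. Define
\[
E=c(\theta_0)+\int_{\theta_0}^{\pi/2}G(\Lam\cos\sigma)\,e(\sigma)\,d\sigma
=\Gamma(\tfrac\pi2)-\int_{\theta_0}^{\bar\theta}r(\sigma)\,e(\sigma)\,d\sigma.
\]
Since $\sin(\sigma-\al)<0$ on $[\theta_0,\bar\theta]$, we get from \eqref{e:exit}
\begin{equation}
\label{e:E}
\nu\cdot E>h.
\end{equation}
We show that this is impossible, whatever the sign of $\al$.

\medskip\noindent
\textbf{Step 4: the case $\al\geq0$.} Apply \eqref{e:Q} to the arc from $c(\theta_0)$ to $E$ given by $v=\Lam\cos\theta$. For this arc $ve+v_\theta e^\perp=(\Lam,0)$. Moreover $v(\theta_0)=W(\theta_0)$ and $v(\frac\pi2)=0$. Integrating \eqref{e:Q}, we see that $E-Q(\theta_0)$ is a positive multiple of $(1,0)$. Since $\nu\cdot(1,0)=-\sin\al\leq0$, Lemma \ref{l:Q} gives $\nu\cdot E\leq\nu\cdot Q(\theta_0)\leq h$. This contradicts \eqref{e:E}.

\medskip\noindent
\textbf{Step 5: the case $\al<0$.} Now $0<\al-\theta_0<\frac\pi2$ and $2\al-\theta_0<\frac\pi2$. We have
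\[
h-\nu\cdot E=\int_{\theta_0}^{\pi/2}r(\sigma)\sin(\sigma-\al)\,d\sigma+\int_{\pi/2}^{\al+\pi}G(W(\sigma))\sin(\sigma-\al)\,d\sigma.
\]
The integrands are nonnegative for $\sigma\geq2\al-\theta_0$. Therefore
\begin{equation}
\label{e:pair}
h-\nu\cdot E\geq\int_0^{\al-\theta_0}\big(r(\al+\phi)-r(\al-\phi)\big)\sin\phi\,d\phi.
\end{equation}
The function $D_\theta\sin(\theta-\theta_0)-D\cos(\theta-\theta_0)$ vanishes at $\theta_0$, and its derivative is $(D_{\theta\theta}+D)\sin(\theta-\theta_0)$. So $D(\theta)/\sin(\theta-\theta_0)$ is nonnegative and nondecreasing on $(\theta_0,\frac\pi2]$. For $0<\phi<\al-\theta_0$ we also have
\[
\sin(\al+\phi-\theta_0)-\sin(\al-\phi-\theta_0)=2\cos(\al-\theta_0)\sin\phi>0.
\]
Hence $D(\al+\phi)\geq D(\al-\phi)\geq0$. Moreover $\cos(\al+\phi)\geq\cos(\al-\phi)$, because $\al<0$.

Since $G$ is increasing and convex, $G(v+D)-G(v)$ is nondecreasing in both $v\geq0$ and $D\geq0$. With $v=\Lam\cos\theta$ this gives $r(\al+\phi)\geq r(\al-\phi)$. Then \eqref{e:pair} contradicts \eqref{e:E}.

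\medskip
So no extremal crosses $\Om$ twice. By Lemma \ref{l:min}, $\Om$ is hiding, and Proposition \ref{p:plane} is proved. \qed

\subsection{Planar occluders: parametrization by convex bodies}

We prove Corollary \ref{c:list}. The argument is modelled on the choice of the Santal\'o point in the theory of curvature images \cite{Sch}.

If $\Om$ is hiding, then $W$ is a $C^2$ support function with $0<W<1$. So it defines a body of the required kind.

Conversely, let $H$ be the support function of such a body. Its translates have support functions $H_a=H+a\cdot e$, $a\in\R^2$. The set $V=\{a\mid\max H_a<1\}$ is nonempty, open, bounded and convex. Since $H_a(\theta)+H_a(\theta+\pi)>0$, we have $H_a>-1$ for $a\in\overline V$. The function
\[
\Psi(a)=-\int_0^{2\pi}\sqrt{1-H_a^2}\,d\theta
\]
is continuous and strictly convex on $\overline V$. On $V$ its gradient is $\int_0^{2\pi}G(H_a)\,e\,d\theta$. So the curve $c_\theta=G(H_a)e$ is closed exactly when $a$ is a critical point of $\Psi$, and there is at most one such point.

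Let $a\in\partial V$ and $b\in V$. The function $H_a$ attains the maximum value $1$ at some $\theta_*$, where $(b-a)\cdot e<0$. As $1-H_a=O((\theta-\theta_*)^2)$, the function $G(H_a)$ is not integrable near $\theta_*$. By monotone convergence, the derivative of $\Psi$ along the segment from $a$ to $b$ tends to $-\infty$ at $a$. So $\Psi$ attains its minimum at an interior point $a_*$. Put $W=H_{a_*}$.

Integrating \eqref{e:Q} along the closed curve $c$, we see that the origin is an average of the points $We+W_\theta e^\perp$ with a positive weight. These points run over the boundary of the translated body, so the origin is interior to it, i.e.\ $W>0$. Hence $c$ is a convex curve with curvature $1/G(W)$. This curvature is $C^2$, so the curve is $C^4$ in arclength, and it bounds a hiding occluder by Proposition \ref{p:plane}. This occluder is unique up to translations, because $a_*$ is unique. \qed

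\subsection{Higher dimension: necessity of pinching and ellipsoids}

We prove Proposition \ref{p:pinch}(a). Let $\Om\subset\R^d$ be hiding, $d\geq3$. At a boundary point choose coordinates and a defining function $F=\varphi(x_1,\dots,x_{d-1})-x_d$ such that
\begin{equation}
\label{e:chart}
F(0)=0,\qquad\nabla F(0)=-e_d,\qquad D^2F(0)=\mathrm{diag}(k_1,\dots,k_{d-1},0),
\end{equation}
where the $k_i$ are the principal curvatures. Fix two distinct indices $i,j<d$, and put $\chi=D^3F(0)(e_i,e_i,e_i)$. For small $w>0$ let $\rho=\sqrt{1-w^2-w^2k_i^2}$, and consider the extremal starting at $0$ with
\[
n=e_i,\qquad p=\rho\,e_j+wk_i\,e_d,\qquad q=-\frac{w^2k_i\chi}{\rho}\,e_j+w\chi\,e_d.
\]
Then $w^2+|p|^2=1$ and $p\cdot q=0$, so $w'=0$ at the initial point. At this point we also have
\[
g=0,\qquad\dot g=wk_i-p\cdot e_d=0,\qquad Z=w\chi-q\cdot e_d=0.
\]
By \eqref{e:g}, the function $f=F\circ\ga$ vanishes at $0$ with its first three derivatives. Differentiating \eqref{e:g} once more gives $\dot Z=w^2f''''$ at $0$. Lemma \ref{l:nec} thus yields $\dot Z\leq0$ there.

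Now let $w\to0$. Then $p\to e_j$ and $q\to0$, so \eqref{e:Z} gives
\[
3k_j-4k_i\leq0.
\]
Hence $3\kmax\leq4\kmin$, which also forces $\kmin\geq0$. A connected open set whose boundary has nonnegative principal curvatures is convex.

It remains to prove that $\kmin>0$. A two-dimensional plane that meets the convex set $\Om$ is transversal to $\partial\Om$, so it cuts out a planar occluder. By Lemma \ref{l:min}, a minimizer in this plane is also a minimizer in $\R^d$. So the section is hiding, and its boundary has positive curvature by Proposition \ref{p:plane}. Applying this to normal sections gives $\kmin>0$. \qed

\medskip
We now prove Proposition \ref{p:ell}. The ellipsoid is $\{F<0\}$ for
\[
F(x)=\frac{a_1^2}{2}\Big(\sum_{i=1}^d\frac{x_i^2}{a_i^2}-1\Big).
\]
If $a_1/a_d\leq2/\sqrt3$, the eigenvalues $a_1^2/a_i^2$ of $D^2F$ lie in $[1,\frac43]$. By Lemma \ref{l:mono} with $\eta=0$ and Lemma \ref{l:signs}(a), no extremal crosses the ellipsoid twice. So it is hiding.

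Conversely, let $d\geq3$. At an end of the second axis, the principal curvatures include $a_2/a_1^2$ and $a_2/a_d^2$. If the ellipsoid is hiding, Proposition \ref{p:pinch}(a) gives $a_1^2/a_d^2\leq\frac43$. \qed

\subsection{Higher dimension: sufficiency of strict pinching}

We finally prove Proposition \ref{p:pinch}(b). The pinching provides functions as in Lemma \ref{l:mono} only near a boundary point. Lemma \ref{l:long} will show that this is enough.

The hypothesis $\kmax<\frac43\kmin$ implies $\kmin>0$, so $\Om$ is strictly convex. Given $y\in\partial\Om$, let $F_0$ be a defining function at $y$ as in \eqref{e:chart}. Choose $\mu$ with $1<\mu\kmin\leq\mu\kmax<\frac43$, where the curvatures are taken at $y$, and set
\[
F=\mu\big(F_0+\tfrac12\kmin F_0^2\big).
\]
The eigenvalues of $D^2F(y)$ are $\mu k_1,\dots,\mu k_{d-1}$ and $\mu\kmin$. So there are $\eta\in(0,\frac1{15}]$ and a small ball $U$ around $y$ on which $F$ is a defining function with bounded derivatives up to order four, and the eigenvalues of $D^2F$ lie in $[1,\frac43-\eta]$.

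The function $F_R(x)=R^2F(x/R)$ defines $R\Om$ in $RU$. Its Hessian satisfies the same bounds, while $D^3F_R=O(R^{-1})$ and $D^4F_R=O(R^{-2})$. For large $R$, Lemma \ref{l:mono} shows that the quantity $Z$ associated with $F_R$ is nonincreasing along every extremal contained in $RU$.

Assume now that $R_j\to\infty$ and that an extremal $\ga_j:[0,\ell_j]\to\R^d$, with vector $\lam_j$, crosses $R_j\Om$ twice. After shortening it, we may assume that its endpoints lie on $\partial(R_j\Om)$. There is a time $\sigma_j$ with $\ga_j(\sigma_j)\notin R_j\Om$ such that $\ga_j$ meets $R_j\Om$ both before and after $\sigma_j$. Passing to a subsequence, we are in one of two cases.

\medskip\noindent
\textbf{Short extremals: $\ell_j/R_j\to0$.} Along a subsequence, the curves $\ga_j/R_j$ shrink to a point $y\in\partial\Om$. Take $F$ and $U$ as above. For large $j$ the extremal $\ga_j$ lies in $R_jU$, which contradicts Lemma \ref{l:signs}(a).

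\medskip\noindent
\textbf{Long extremals: $\ell_j/R_j$ is bounded away from $0$.} By Lemma \ref{l:long}, $|\lam_j|\to1$ and $\ell_j|\lam_j|\leq R_j\operatorname{diam}\Om+6$. Along a subsequence, $\lam_j\to\lam$ and $\ell_j/R_j\to L\in(0,\infty)$. By the same lemma, we may assume that the curves $s\mapsto\ga_j(R_js)/R_j$ converge uniformly to a chord of $\Om$ with direction $\lam$ and length $L$.

By strict convexity, the interior of this chord lies in $\Om$, and the chord is transversal to $\partial\Om$ at its ends. So $\sigma_j/R_j$ can accumulate only at $0$ or $L$. Taking a subsequence and reversing the curves if necessary, we may assume $\sigma_j/R_j\to L$.

Let $y$ be the final point of the chord, and take $F$ and $U$ at $y$. Since $\lam\cdot\nabla F(y)>0$, we can fix $\eps\in(0,L)$ such that $y-\eps\lam\in U$ and $\lam\cdot\nabla F(y-\eps\lam)>0$. Restrict $\ga_j$ to $[\ell_j-\eps R_j,\ell_j]$. For large $j$ this interval contains $\sigma_j$, and the arc lies in $R_jU$ and starts inside $R_j\Om$.

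At the initial point of this arc, $p$ and $q$ tend to $0$ by Lemma \ref{l:long}, and so does $w'=-p\cdot q/w$. There the quantity $Z$ associated with $F_{R_j}$ is
\[
Z=-R_j\big(\lam\cdot\nabla F(y-\eps\lam)+o(1)\big),
\]
which is negative for large $j$.

On the other hand, $F_{R_j}\circ\ga_j$ is negative at the initial point, nonnegative at $\sigma_j$, negative at some later time, and zero at $\ell_j$. Its derivative $g$ therefore takes the signs $+,-,+$. This contradicts Lemma \ref{l:signs}(b).

\medskip
Hence, for all large $R$, no extremal crosses $R\Om$ twice, and $R\Om$ is hiding. \qed

\end{document}
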